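# Computational Optimality of Message Passing in Multi-Layer Networks with Matrix-Valued Unknowns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of the hidden variables of a stochastic neural network with known, rotationally invariant weights. The error of Multi-Layer Matrix Vector Approximate Message Passing (ML-Mat-VAMP) is given by a state evolution. It can be much larger than the Bayes risk, and it is conjectured that no efficient algorithm does better. We prove that this conjecture, for subexponential-time algorithms, is equivalent to one of its simplest special cases: a Gaussian index model whose labels carry no first- or second-order information cannot be learned from linearly many samples. This hypothesis involves no threshold. We show that it nevertheless determines the exact error attainable in every noisy feed-forward network. The result allows any depth, skip connections, general priors and activations, and any bounded spectra.

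## I. Introduction

Let a stochastic feed-forward network with $L$ weight matrices generate

$$X_\ell=\phi_\ell(\omega,Z_1,\dots,Z_{\ell-1}),\qquad Z_\ell=W_\ell X_\ell+\Xi_\ell,\qquad \ell=1,\dots,L,\tag{1}$$

and an output $Y=\phi_{\rm out}(\omega,Z_1,\dots,Z_L)$. The unknown matrices $X_\ell,Z_\ell$ have $d$ columns, and we call them *ports*. The rows of $\Xi_\ell$ are i.i.d. $\mathcal N(0,\Delta_\ell)$ with $\Delta_\ell\succ0$.

The ports are divided into *groups*, and the ports of a group share a row index. Row $i$ of a group has private noise $\omega_i$, i.i.d. across rows. The known maps $\phi$ act row-wise: row $i$ of $X_\ell$ depends only on $\omega_i$ and on row $i$ of the earlier $Z$'s in its group. Each group may emit observations $y_i$ in the same way, and $Y$ collects them. The usual chain has groups $\{X_1\},\{Z_1,X_2\},\dots,\{Z_L\}$. The problem is to estimate the ports from $Y$ and the weights.

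Approximate message passing (AMP) [2], [3] and its versions for rotationally invariant matrices [4], [5] were extended to chains in [6], [7]. Pandit, Sahraee-Ardakan, Rangan, Schniter and Fletcher [1] treated $d>1$. They showed that the error of their algorithm, ML-Mat-VAMP, follows a deterministic *state evolution* (SE). Already with one layer, the SE error can exceed the Bayes risk [8], [9]. This gap is widely believed to reflect computational hardness; see [10] for rotationally invariant designs.

Most evidence for this belief concerns one layer and restricted algorithms, such as first-order methods [11] and low-degree polynomials [12]–[14]. Other lower bounds assume a low-degree conjecture [15]. Average-case reductions [16], [17] apply to all efficient algorithms, but typically lose constant or logarithmic factors. The survey [18, Sec. 7.1] asks for reductions that recover sharp thresholds. For networks with hidden layers, we know of no earlier lower bound at the SE error against general algorithms, even a conditional one.

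This paper proves such a bound for the networks (1). It assumes that Gaussian index models with generative exponent at least three [19] are exponentially hard with linearly many samples. We also prove that this assumption is necessary.

The proof runs ML-Mat-VAMP almost to convergence and writes the posterior as a Gaussian density times non-Gaussian row factors. The Gaussian part couples all layers, and its precision is the Hessian from expectation-consistent inference [21]. We use free probability to show that stability of the SE gives this Hessian a spectral gap. We then rotate the weights so that the remaining error of ML-Mat-VAMP becomes the hidden vector of a given index model. The closest earlier idea is the quiet planting of Bandeira, Kunisky and Wein [22], who use a subspace containing a planted vector as an eigenspace of a random matrix.

*Notation:* The vector $x=(x_v)\in\mathbb R^D$ collects all ports, and port $v$ has $n_v$ rows. Let $\mathcal B$ be the algebra of tuples $B=(B_v)$ of $d\times d$ matrices, where $B_v$ acts on every row of port $v$. For an operator $M$ on $\mathbb R^D$, the tuple $\langle M\rangle\in\mathcal B$ averages the diagonal $d\times d$ blocks of $M$ over each port. We use the same brackets for the limit of this average. The *row dimension* $r$ is $d$ times the largest number of ports in a group. The letter $K$ denotes constants.

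## II. Example Applications

### A. Deep Generative Priors

A generative network followed by a measurement layer is a chain, so $r=2d$ at every depth. We do not require Lipschitz denoisers. ReLU and sign activations, discrete priors and phaseless measurements are all allowed.

### B. Multi-Task Regression and Two-Layer Learning

Take $L=1$, let $W_1$ be the design, and let $X_1$ hold the coefficients. As explained in [1], suitable output maps give multi-task regression, mixed regression and the committee machine. Here $r=d$. Our lower bound allows a list of estimates, so it also covers recovery up to signs or permutations of hidden units.

### C. Residual and Branching Networks

If all ports lie in one group, the choice $X_{\ell+1}=X_\ell+\max(Z_\ell,0)$ gives a residual network. Similarly, one activation may feed several weight matrices whose outputs are later merged. The network need not be a tree.

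## III. Multi-Layer Matrix VAMP

### A. MMSE Denoisers

In the large system limit, a row of a group has independent inputs $Z_\ell\sim\mathcal N(0,P_{Z_\ell})$, from which the maps $\phi$ produce its outputs and $y$. Here $P_v$ is the second moment matrix of port $v$. It satisfies $P_{Z_\ell}=\Delta_\ell+P_{X_\ell}\lim\|W_\ell\|_F^2/n_{Z_\ell}$.

Let $\Gamma_0\in\mathcal B$ equal $P_v^{-1}$ on the $Z$ ports and $0$ on the $X$ ports. For $\Gamma\succeq\Gamma_0$, a *message of precision $\Gamma$* about the row $x$ is

$$h=(\Gamma-\Gamma_0)x+\mathcal N(0,\Gamma-\Gamma_0).\tag{2}$$

Define the symmetric operator $J$ so that the joint density of the noises $Z_\ell-W_\ell X_\ell$ is proportional to $e^{-x^\top Jx/2}$. Set

$$F(\Gamma)=\langle\operatorname{Cov}(x\mid y,h)\rangle^{-1}-\Gamma,\qquad \widetilde F(\widetilde\Gamma)=\langle(J+\widetilde\Gamma)^{-1}\rangle^{-1}-\widetilde\Gamma .$$

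### B. Algorithm Details

The SE is $\widetilde\Gamma_k=F(\Gamma_k)$, $\Gamma_{k+1}=\widetilde F(\widetilde\Gamma_k)$. Starting from $h_0=0$, the algorithm computes

$$\begin{aligned}\hat x_k&=\mathbb E[x\mid y,h_k], & \tilde h_k&=(\Gamma_k+\widetilde\Gamma_k)\hat x_k-h_k,\\ \tilde x_k&=(J+\widetilde\Gamma_k)^{-1}\tilde h_k, & h_{k+1}&=(\Gamma_{k+1}+\widetilde\Gamma_k)\tilde x_k-\tilde h_k.\end{aligned}\tag{3}$$

The expectation is taken row-wise under (2). This is the MMSE algorithm of [1], with parallel updates and with precisions taken from the SE.

The iteration can stall at an unstable fixed point, for example because of a symmetry. As in [23], we handle this with vanishing side information. If $\sqrt t\,x+\mathcal N(0,I)$ is also observed, the SE becomes

$$\Gamma\mapsto\widetilde F(F(\Gamma)+tI)+tI,\tag{4}$$

started at $\Gamma_0+tI$. It increases to its least fixed point $\Gamma(t)$ (Appendix A). Define

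$$\mathcal E_v(t)=\operatorname{tr}\langle\operatorname{Cov}(x\mid y,h)\rangle_v\ \text{ at }\Gamma(t),\qquad \mathcal E_v^*=\lim_{t\downarrow0}\mathcal E_v(t).$$

A fixed point is *stable* if the derivative of (4) there has spectral radius less than one.

## IV. Analysis in the Large System Limit

### A. Large System Limit

The architecture and $d$ are fixed, and each $n_v/N$ has a finite positive limit as $N\to\infty$.

*1) Weight matrices:* We assume $W_\ell=V_{Z_\ell}S_\ell V_{X_\ell}^\top$, where the $V_v$ are independent Haar orthogonal matrices. The singular values are independent of the $V_v$. They are bounded with probability tending to one, and their empirical laws converge in probability to deterministic limits.

*2) Row maps:* The maps $\phi$ are measurable, the $\phi_\ell$ grow at most polynomially, and $\omega_i$ has all moments. We assume $\langle\operatorname{Cov}(x\mid y)\rangle\succ0$. If some $Z_\ell$ is observed directly, one can move half of its noise into $\phi_{\rm out}$ to meet this condition.

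*3) Algorithms:* An algorithm is a non-uniform family of circuits over the reals, with arithmetic, square root, comparison and Gaussian sampling gates. Its time is its size. It may output a list, and it *reaches error $e$ at port $v$* if some member $x^{\rm alg}$ satisfies $\|x^{\rm alg}-x_v\|^2\le n_ve$.

### B. The Hardness Hypothesis

Let $\theta$ be uniform on the unit sphere of $\mathbb R^m$. A sample consists of a standard Gaussian matrix $A\in\mathbb R^{r\times m}$ and a real label. The label is drawn from a fixed channel with input $z+\mathcal N(0,\sigma^2I_r)$, where $z=A\theta$ and $\sigma>0$. The channel is *quiet* if

$$\mathbb E[z\mid\text{label}]=0,\qquad \mathbb E[zz^\top\mid\text{label}]=I_r .$$

**Hypothesis H($r$).** *For every quiet channel and all $\alpha,\varepsilon>0$, there is $c>0$ such that the following holds for all large $m$. No algorithm with $\alpha m$ samples and time $2^{cm}$ finds a unit vector $\hat\theta$ with $|\hat\theta^\top\theta|\ge\varepsilon$ with probability at least $1/2$.*

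For $r=1$ these are noisy single-index models with generative exponent at least three [19], which are closely related to non-Gaussian component analysis [20]. The lower bounds in [19] indicate that polynomial time requires order $m^{3/2}$ samples or more. For $r>1$, several inputs share one label. Appendix F extends the low-degree evidence to every $r$.

### C. Main Result

**Theorem 1.** *Fix $r\ge1$. Statements (a) and (b) hold for every network of row dimension at most $r$, every port $v$ and every $\varepsilon>0$.*

*(a) A fixed number of iterations of (3), with Lipschitz approximations of the denoisers, reaches error $\mathcal E_v(0)+\varepsilon$ with probability tending to one. If $\Gamma(0)$ is stable, then $\mathcal E_v(0)=\mathcal E_v^*$. In all cases, for every $c>0$, some algorithm with time $2^{cN}$ reaches error $\mathcal E_v^*+\varepsilon$ with probability tending to one.*

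*(b) Assume H($r$). There is $c>0$ such that every algorithm with time $2^{cN}$ reaches error $\mathcal E_v^*-\varepsilon$ with probability tending to zero.*

*(c) If the conclusion of (b) holds for all networks of row dimension $r$, then H($r$) holds.*

Thus, under H($r$) and at a stable fixed point, ML-Mat-VAMP has the smallest asymptotic error of any subexponential-time algorithm. The hypothesis does not involve the depth of a chain. For example, H(2) alone determines the attainable error in all chains with $d=1$.

Some noise assumption is needed, because lattice reduction can outperform message passing in noiseless models [24].

## Conclusions

Optimality of ML-Mat-VAMP across noisy feed-forward networks is equivalent to the hardness of a one-layer Gaussian problem. The lower bound remains conditional on that hardness. We have not shown that H(1) implies H($r$). The reduction also has an exponential overhead, with arbitrarily small rate, so it does not apply under polynomial hardness alone. Networks that reuse a weight matrix are not covered.

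## Appendix A: State Evolution Equations

### A.1 Monotonicity

A *node* is a group or a linear layer. In the *singular coordinates* $V_v^\top x_v$, a linear layer also acts row-wise. Its input is $X_\ell$, its output is $Z_\ell$, and the singular value plays the role of $y$. Its messages have the form (2), with $\Gamma_0$ replaced by $P_v^{-1}$ at the input and $0$ at the output. Its conditional covariance is then $(J+\widetilde\Gamma)^{-1}$. The following remarks therefore apply to both $F$ and $\widetilde F$.

Let $\Sigma=\operatorname{Cov}(x\mid y,h)$. Gaussian messages do not change conditional supports, so $\Lambda=\langle\Sigma\rangle^{-1}$ exists. Comparison with the best linear estimate from $h_v$ gives $F_v\succeq P_v^{-1}$ at outputs and $F_v\succeq0$ at inputs. Hence the SE is well defined.

Increasing $\Gamma$ by $B\succeq0$ adds an independent Gaussian observation. This changes $\langle\Sigma\rangle$ by $-\langle\Sigma B\Sigma\rangle+o(\|B\|)$ [25]. With $a=\Sigma-\langle\Sigma\rangle$, we get

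$$F(\Gamma+B)-F(\Gamma)=\Lambda\langle aBa\rangle\Lambda+o(\|B\|).\tag{5}$$

Thus $F$ and $\widetilde F$ are continuous and increasing in the semidefinite order, and their derivatives are positive maps. Moreover $\widetilde F$ is bounded, since $J$ is. It follows that (4) increases to its least fixed point and that $\Gamma(t)$ increases with $t$.

**Lemma 1.** *The fixed point $\Gamma(t)$ is stable for almost every $t>0$. If $\Gamma(0)$ is stable, then $\Gamma(t)\to\Gamma(0)$ as $t\downarrow0$.*

*Proof.* Let $\Phi$ be the derivative of (4) in $\Gamma$. The monotone function $\Gamma(t)$ is differentiable almost everywhere. Differentiating the fixed point equation from the right gives $\dot\Gamma\succeq\Phi(\dot\Gamma)+I$. Since $\Phi$ is a positive map, its spectral radius is less than one.

For the second claim, put $B=\sum_{p\ge0}\Phi^p(I)$, so that $\Phi(B)=B-I$. For small $s$ and $t\ll s$, the map (4) sends $\Gamma(0)+sB$ below itself. Hence $\Gamma(t)\preceq\Gamma(0)+sB$. ∎

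### A.2 A Regular Network

We modify the network without changing the law of its original variables. Fix a small $\eta>0$. Let $X'_\ell$ be $X_\ell$ plus i.i.d. $\mathcal N(0,\eta)$ noise, and let $Z'_\ell=W_\ell X'_\ell+\Xi'_\ell$. In singular coordinates, row $i$ of the Gaussian noise $\Xi'_\ell$ has covariance $\Delta_\ell-\eta(1+s_i^2)I\succ0$, where the singular values $s_i$ are padded with zeros. Obtain $Z_\ell$ by adding i.i.d. $\mathcal N(0,\eta)$ noise to $Z'_\ell$.

The *regular network* has ports $X'_\ell,Z'_\ell$. Its observation $y_i$ also includes side information of strength $t$ on these ports, and the original row vector whenever its norm exceeds $R$. Section A.1 applies unchanged.

Given $y$, the original row vector lies in a set of diameter $2R$. Suppose a message of precision $\Gamma$ is also given. Completing the square shows that the centered regular row has the law of an independent sum

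$$b+\mathcal N\big(0,(\eta^{-1}I+tI+\Gamma)^{-1}\big),\qquad\|b\|\le2R.\tag{6}$$

In particular, the denoisers are Lipschitz in $h$.

**Lemma 2.** *There are parameters $(\eta,R,t)$, with $\eta$ arbitrarily small, for which the regular network has a stable fixed point with error at least $\mathcal E_v^*-\varepsilon/4$.*

*Proof.* Choose $t_0>0$ with $\mathcal E_v(t_0)\ge\mathcal E_v^*-\varepsilon/8$, and put $\Gamma^\circ=\Gamma(t_0)$. Let $F',\widetilde F',\Gamma_0'$ refer to the regular network with $t=0$. For small $\eta$ we have $\Gamma^\circ\succeq\Gamma'_0+t_0I/2$.

A message of precision $\Gamma^\circ$ about the new ports amounts to one of precision $\Gamma^\circ(I+\eta\Gamma^\circ)^{-1}$ about the old ports. As $R\to\infty$, the effect of the revealed rows on conditional means vanishes almost surely, and hence in $L^2$ by uniform integrability. So $F'(\Gamma^\circ)\to F(\Gamma^\circ)$ as $R\to\infty$ and then $\eta\to0$. Also $\widetilde F'\to\widetilde F$ locally uniformly. For suitable $\eta,R$ and all $t\le t_0/2$,

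$$\widetilde F'(F'(\Gamma^\circ)+tI)+tI\preceq\widetilde F'(F'(\Gamma^\circ)+t_0I)+t_0I/2\preceq\Gamma^\circ .$$

The regular fixed point therefore lies below $\Gamma^\circ$, which gives the error bound. Choose $t$ by Lemma 1. ∎

From now on we work in this regular network and count the side information as part of $y$. We write $\Gamma,\widetilde\Gamma$ for its SE limits and $\Lambda=\Gamma+\widetilde\Gamma$.

## Appendix B: Large System Limit Details

The *transcript* consists of the columns of $h_0,\tilde h_0,\dots,h_k,\tilde h_k$. We adopt one convention. Suppose the limit of an outgoing column is a linear combination of the limits of earlier transcript columns in the same group, or at the same port of a linear layer. We then replace the column by that exact combination. This changes it by $o(\sqrt N)$ in norm.

The next lemma is the SE of [1], [4] in the form we need. For one layer, sufficiency of the last message appears in [26].

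**Lemma 3.** *For fixed $k$, the following hold as $N\to\infty$.*

*(i) At each node, the rows of the signal, $y$ and the transcript converge empirically in probability, with second moments. In the limit, the last incoming message has the law (2). Given that message and $y$, the rest of the transcript is independent of the signal.*

*(ii) Every linear relation among the limits of the transcript columns of a group holds exactly.*

*(iii) Given the signal, $y$ and the transcript in both coordinate systems, the $V_v$ are independent and Haar subject to the revealed products.*

*Moreover, as $N\to\infty$ and then $k\to\infty$,*

$$\|\hat x_k-\tilde x_k\|^2+\|h_k-(\Gamma-J)\hat x_k\|^2=o(N).\tag{7}$$

*Proof.* The matrices $V_v$ are accessed only through successive products with known vectors, which gives (iii). We use the standard conditioning step [1, App. E], [4]. If $V$ is Haar subject to $VQ=Q'$, where $Q$ has boundedly many independent columns, then

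$$Vq=Q'(Q^\top Q)^{-1}Q^\top q+q^\perp .\tag{8}$$

Here $q^\perp$ is uniform on a sphere orthogonal to $Q'$. For $\|q\|=O(\sqrt N)$, it is within $o(\sqrt N)$ of a multiple of a fresh standard Gaussian vector.

In the generating pass, $Z'_\ell$ is a fresh Gaussian matrix times a convergent $d\times d$ matrix. Averaging over $Z_\ell-Z'_\ell$ makes any measurable test function of polynomial growth continuous in $Z'_\ell$. By induction on $\ell$, the row averages of all such functions converge. Thus test functions at a group need only be continuous in the messages.

Now fix a port, and let $x$ be its limiting row, written as a column. Mark messages traveling with the signal by $+$ and the others by $-$. For each message put $e=h-\Gamma x$, with its own precision. We claim that, for $i\le i'$,

$$\mathbb E\,e_i^+x^\top=-I,\qquad\mathbb E\,e_{i'}^+h_i^{+\top}=0,\qquad\mathbb E\,e_{i'}^-e_i^{-\top}=\Gamma_i^-,\tag{9}$$

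and that every $e^-$ is orthogonal to $x$ and to every $h^+$. We also claim that $(x,h^+)$ is centered Gaussian at the downstream node and that the $e^-$ are centered Gaussian at the upstream node. Each of these families is independent of that node's other sources of randomness. These claims imply (i), and they hold for $h_0=0$.

Suppose a node sends a new message $h'$. Let $\xi$ be its estimation error at this port, and let $e$ belong to its last incoming message there. By (3),

$$e'=-(\mathbb E\xi\xi^\top)^{-1}\xi-e .$$

The error $\xi$ is orthogonal to all messages, including $h'$, and $\mathbb E\xi x^\top=\mathbb E\xi\xi^\top$.

If $h'$ travels forward, then $\mathbb Ee'x^\top=-I$ and $\mathbb Ee'e_i^{-\top}=\Gamma_i^--\Gamma_i^-=0$. So $h'$ is orthogonal to every $e^-$. It follows that $e'$ is orthogonal to every $h^+$, including $h'$.

If $h'$ travels backward, then $e'$ is orthogonal to $x$ and to every $h^+$. For each backward message, including $h'$, we then have $\mathbb Ee'e_i^{-\top}=-\mathbb Ee\,h_i^{-\top}=\Gamma_i^-$.

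Rotation preserves these inner products. By (8), the image of a forward $h'$, or of a backward $e'$, is a combination of the earlier members of its own family and a fresh Gaussian. This completes the induction.

For (ii), consider an outgoing column outside the span of the earlier transcript columns at its port. It remains outside that span when the signal columns are added, because $\mathbb E\xi\xi^\top\succ0$. Its image therefore has a nonzero fresh Gaussian component and creates no new relation. All other relations are exact by our convention.

Finally, (9) and the convergence of the precisions give $\|h_{k+1}-h_k\|^2=o(N)$. By (3), this difference is $\Lambda(\tilde x_k-\hat x_k)+o(\sqrt N)$. Substituting into $(J+\widetilde\Gamma_k)\tilde x_k=\tilde h_k$ gives (7). ∎

## Appendix C: Proof of Theorem 1

Part (b) follows from a general reduction, Theorem 2, which is stated in Appendix D and proved in Appendix E. Sections C.1–C.3 construct the objects it needs. Write $h=h_k$, $\hat x=\hat x_k$ and $\xi=x-\hat x$. In C.1 and C.2, limits are in probability, with $N\to\infty$ followed by $k\to\infty$.

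### C.1 Splitting the Rows into Classes

Let $u=(y,h,\Gamma_k)$ be the data of a row. Let $p_u$ be the density of its error in the row model, with covariance $\Sigma(u)$. We need the covariances to take finitely many values exactly, while the means stay unchanged. Let $\gamma$ denote the standard Gaussian density.

**Lemma 4.** *For every $\zeta>0$, each group admits finitely many matrices $\Sigma_j\succ0$, a constant $\beta>0$, and a mixture representation $p_u=\sum_jw_j(u)p_{u,j}$, continuous in $(h,\Gamma_k)$, with these properties:*

*(i) $w_j\ge\beta$, and $p_{u,j}$ has mean zero and covariance $\Sigma_j$;*

*(ii) $\sum_jw_j(u)\|\Sigma_j-\Sigma(u)\|^2\le\zeta$;*

*(iii) under $p_{u,j}$, the vector $\Sigma_j^{-1/2}\xi$ has density $\psi_{u,j}\gamma$, where the $\psi_{u,j}$ lie in a set $\Omega_j$ as in Assumption 1 of Appendix D.*

*Proof.* By (6), we can write $p_u=q_u*\mathcal N(0,\eta_1I)$ for a fixed $\eta_1>0$. Uniformly in $u$, the density $q_u$ is bounded below on compact sets and satisfies $q_u(x)\le Ke^{-\|x\|^2/K}$. Its covariance lies in a compact set of positive definite matrices.

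Cover a neighborhood of that set by a fine grid $\{S_j\}_{j\ge1}$. Let $\iota_j$ be the multilinear interpolation weights, so that $\sum_j\iota_j(S)=1$ and $\sum_j\iota_j(S)S_j=S$. Put $S_0=KI$. Let $\chi_j$ be the uniform density on the centered ellipsoid with covariance $S_j$.

Fix a ball, independent of the mesh, inside all these ellipsoids. Let $Q[f]$ be the quadratic polynomial on this ball, extended by zero, with the same moments of order at most two as $f$. Define

$$f_u=q_u\mathbf 1_{\|x\|>R_1}-Q[q_u\mathbf 1_{\|x\|>R_1}],\qquad q'=q_u-f_u-\beta\sum_{j\ge0}\chi_j .$$

The function $q'$ has mean zero. Write its mass as $b$ and its second moment as $bS$. Set

$$\pi_0=\beta\chi_0+f_u,\qquad\pi_j=\beta\chi_j+\iota_j(S)\big(q'+Q[b\chi_j-q']\big)\quad(j\ge1).$$

These functions sum to $q_u$. Each has mass at least $\beta$, mean zero and normalized covariance $S_j$. When $\iota_j(S)>0$, the correction $Q[b\chi_j-q']$ is bounded by a constant times the mesh. Choose the mesh small, then $\beta$ small, then $R_1$ large. All the $\pi_j$ are then nonnegative.

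Let $w_jp_{u,j}=\pi_j*\mathcal N(0,\eta_1I)$ and $\Sigma_j=S_j+\eta_1I$. This gives (i) and (ii).

The ratio of $\pi_j/w_j$ to the $\mathcal N(0,S_j)$ density is bounded and vanishes at infinity, uniformly in $u$. After convolution the ratios are also uniformly Lipschitz, so they are precompact in the supremum norm. The standardized convolution noise contains an isotropic part of fixed positive variance. This gives the representation required in (iii). ∎

Assign row $i$ to class $j$ with probability $w_j(u_i)p_{u_i,j}(\xi_i)/p_{u_i}(\xi_i)$, independently across rows. Class $j$ has $n_j$ rows, whose errors form a matrix $\xi_j$. In the limit, the error given the transcript and the class has density $p_{u,j}$. By continuity, the empirical law of $(j(i),\psi_{u_i,j(i)})$ converges to a law $\lambda$.

Let $T_j\subset\mathbb R^{n_j}$ be spanned by the restrictions of the transcript columns to class $j$. Let $\Pi$ project each column of each class onto $T_j$. By Lemma 3(ii) and $w_j\ge\beta$, these restrictions contain a basis with nonsingular limiting Gram matrix. Hence

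$$\xi_j^\top\xi_j/n_j=\Sigma_j+o(1),\qquad\|\Pi\xi\|^2=o(N).\tag{10}$$

### C.2 The Gaussian Part of the Posterior

Let $\Sigma$ now be the row-wise operator with blocks $\Sigma_{j(i)}$, and let $\widetilde\Sigma=(J+\widetilde\Gamma)^{-1}$. Both have limiting average $\Lambda^{-1}$. Put

$$H=\Sigma^{-1}+J-\Gamma=\Sigma^{-1}+\widetilde\Sigma^{-1}-\Lambda,\qquad H_+=\Lambda^{1/2}\max(\Lambda^{-1/2}H\Lambda^{-1/2},\kappa_0)\Lambda^{1/2},$$

where the maximum acts on eigenvalues.

**Lemma 5.** *For small enough $\zeta,\kappa_0>0$, we have $\xi^\top(H_+-H)\xi=o(N)$. The diagonal blocks of $H_+^{-1}$, averaged over class $j$, converge to $\Sigma_j$.*

*Proof.* Change coordinates in each port so that $\Lambda=I$. Write $\Sigma=I+a$ and $\widetilde\Sigma=I+b$. By (5) and stability, the map $B\mapsto\langle b\langle aBa\rangle b\rangle$ has spectral radius less than one if $\zeta$ is small.

Let $\mathcal A$ be the algebra of row-wise operators that are constant on each class. Let $\mathcal C$ consist of the operators $VcV^\top$, where $V=\bigoplus_vV_v\otimes I_d$ and $c$ acts row-wise on the linear layers, continuously in the singular value. Both algebras contain $\mathcal B$. Let $\tau$ be the limiting normalized trace. A *reduced word* is a product $M_1\cdots M_p$ whose letters alternate between $\mathcal A$ and $\mathcal C$ and have $\langle M_i\rangle=0$.

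*Step 1: moments.* Condition as in Lemma 3(iii), and on the classes. Let $\Pi'$ project each port onto the span of its signal and transcript columns. Then $V=\Pi'V+U$. The first term is known and has bounded rank, and $U$ is a direct sum of independent Haar partial isometries.

Consider a product in which $U$ and $U^\top$ alternate, separated by known bounded operators $M$ with $\langle M\rangle=0$. Its matrix element between known unit vectors tends to zero. To see this, apply (8) from right to left. The first factor returns a fresh Gaussian $g$, independent across ports. At each port, the columns of $Mg$ are asymptotically orthogonal to those of $g$, because $\langle M\rangle=0$. They are also asymptotically orthogonal to all earlier columns. So the next factor again returns a fresh Gaussian, and so on to the last factor.

Expand every $V$ in a reduced word. Any term containing $U$ has a maximal run of the form just considered. On each side of this run lies a known factor of bounded rank or an end vector, so the term is negligible.

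Taking independent Gaussian end vectors gives $\langle M_1\cdots M_p\rangle\to0$. Thus $\mathcal A$ and $\mathcal C$ are asymptotically free over $\mathcal B$ (compare [27]). Taking end vectors $\xi$ gives

$$\xi^\top M_1\cdots M_p\,\xi=\xi^\top M_1\Pi'M_2\cdots\Pi'M_p\,\xi+o(N).$$

For centered $M\in\mathcal A$ and $B\in\mathcal B$, Section C.1 gives $\Pi'MB\xi=\langle MBa\rangle\xi+o(\sqrt N)$. Indeed, $\xi$ is conditionally centered with covariance $I+a$. For $M\in\mathcal C$ the same formula holds with $b$, by (7) and Lemma 3(i) applied to $x-\tilde x_k$. Iterating and using freeness,

$$D^{-1}\xi^\top M_1\cdots M_p\,\xi\to\tau(M_1\cdots M_p\,c_p\cdots c_1),\tag{11}$$

where $c_i=a$ if $M_i\in\mathcal A$ and $c_i=b$ otherwise.

*Step 2: a spectral gap.* Work in the reduced free product of the limiting algebras over $\mathcal B$. Put $|w|=\|\langle w^*w\rangle\|^{1/2}$. We use the Haagerup-type inequality [28]

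$$\|M_1\cdots M_p\|\le\sum_{i=0}^p|M_1\cdots M_i|\,|(M_{i+1}\cdots M_p)^*|+\sum_{i=1}^p|M_1\cdots M_{i-1}|\,\|M_i\|\,|(M_{i+1}\cdots M_p)^*| .$$

It follows by splitting each letter into creation, preservation and annihilation parts on the Fock module. The only nonzero products consist of creations, at most one preservation, and then annihilations.

For an alternating word $w$ in $a$ and $b$, we obtain $\langle w^*w\rangle$ by applying $\langle a\cdot a\rangle$ and $\langle b\cdot b\rangle$ alternately to $I$. Hence $|w|$ decays geometrically with the length, and so does $\|w\|$. Therefore $ab$ has spectral radius less than one. For $s\in[0,1]$, the self-adjoint operator

$$(I+sa)^{-1}+(I+b)^{-1}-I=(I+sa)^{-1}(I-s\,ab)(I+b)^{-1}$$

is thus invertible. It is positive at $s=0$, so it is positive at $s=1$. The limit of $H$ therefore satisfies $H\succeq\kappa_0I$ for some $\kappa_0>0$, and

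$$H^{-1}=(I+b)(I-ab)^{-1}(I+a)=I+a+b+ab+ba+aba+\cdots.\tag{12}$$

*Step 3: conclusion.* By freeness, the right side of (11) equals $\tau(M_1\cdots M_pH^{-1})$. Reduced words and $\mathcal B$ span the generated algebra. Thus $D^{-1}\xi^\top f(H)\xi\to\tau(f(H)H^{-1})$ for polynomials $f$, and hence for continuous $f$. Taking $f(s)=\max(\kappa_0-s,0)$ proves the first claim.

Similarly, for $M\in\mathcal A$, we have $D^{-1}\operatorname{tr}(MH_+^{-1})\to\tau(MH^{-1})$. By (12) this equals $\tau(M\Sigma)$, which proves the second claim. ∎

### C.3 Proof of Part (b)

Let $k=k_N\to\infty$ slowly enough that all the preceding estimates hold and $\dim T_j=o(N)$. Put $z=\Sigma^{-1/2}\xi$ and $\Psi(z)=\prod_i\psi_{u_i,j(i)}(z_i)$.

Suppose an algorithm reaches error $\mathcal E_v^*-\varepsilon$ with probability at least $p_0>0$ for infinitely many $N$. Take $\eta$ small in Lemma 2. Except on an event of vanishing probability, a successful output then satisfies

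$$\|x^{\rm alg}-x_v\|^2\le\|\xi_v\|^2-\varepsilon n_v/2$$

in the regular network. The unit vector along $x^{\rm alg}-\hat x_v$ has inner product at least $\sqrt{\varepsilon n_v/2}$ with $\xi$. Multiplying it by $\Sigma^{1/2}$ and normalizing gives a unit vector $w$ with $w^\top z\ge\varepsilon'\sqrt N$, for a constant $\varepsilon'>0$.

Let $G$ be the group of orthogonal maps that act on the rows of each class and fix $T_j$ pointwise. For $O\in G$, replacing $V$ by $OV$ leaves the transcript unchanged and conjugates $J$, $H$ and $H_+$ by $O$. Draw $O$ uniformly from $G$ and put $V_0=O^\top V$. We condition on

$$\mathcal D=(y,\ \text{singular values},\ \text{classes},\ V_0).$$

To find the conditional law, first take a reference measure under which $V$ is Haar and independent of $y$ and the classes. Given the transcript, its law is $G$-invariant. So under the reference measure, $O$ is uniform given $\mathcal D$.

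The true joint density is a product of row factors and $e^{-x^\top Jx/2}$. By the definition of the denoisers and the classes, the factor of row $i$ is proportional to

$$p_{u_i,j(i)}(\xi_i)\exp\big(-h_i^\top x_i+\tfrac12x_i^\top\Gamma_kx_i\big).$$

By (3), $O^\top h=h$ and $O^\top\hat x=\hat x+o(\sqrt N)$. After substituting $x=\hat x+\xi$, the linear term in $\xi$ is $o(N)$ by (7). The conditional density of $(O,z)$ is therefore proportional to

$$\Psi(z)\exp\Big(-\tfrac12(O^\top z)^\top\Sigma^{1/2}H(V_0)\Sigma^{1/2}(O^\top z)+o(N)\Big),\tag{13}$$

uniformly for $\|z\|^2=O(N)$. Define

$$C^{-1}=(I-\Pi)\Sigma^{1/2}H_+(V_0)\Sigma^{1/2}(I-\Pi)+\Pi .$$

By Lemma 5 and $\operatorname{rank}\Pi=o(N)$, the matrix $C$ satisfies Assumption 2 of Appendix D. Let $\gamma_C$ be the $\mathcal N(0,C)$ density and $\mathcal T$ the typical set (15). Let the tolerance in $\mathcal T$ tend to zero slowly. Then $\mathcal T$ has probability tending to one under the true law, by (10), and under $\gamma_C$ and $\Psi\gamma$, by second moment bounds.

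By averaging, fix a value of $\mathcal D$ for which all these estimates hold and the following event has conditional probability at least $p_0/2$: the algorithm succeeds, $z\in\mathcal T$, and $\xi^\top(H_+-H)\xi=o(N)$.

On this event, the quadratic form in (13) equals that of $C^{-1}$ up to $o(N)$. On all of $G\times\mathcal T$, it is at most that of $C^{-1}$ plus $o(N)$, since $H\preceq H_+$. If $s(O,z)$ is the probability of producing a vector $w$ as above, then

$$\frac{p_0}2\le e^{o(N)}\,\frac{\int_{G\times\mathcal T}s(O,z)\Psi(z)\gamma_C(O^\top z)\,dO\,dz}{\int_{G\times\mathcal T}\Psi(z)\gamma_C(O^\top z)\,dO\,dz}.\tag{14}$$

To bound the denominator, put $f(z)=\int\gamma_C(O^\top z)\,dO/\gamma(z)$. By polar decomposition, any two points of $\mathcal T$ are within $o(\sqrt N)$ of each other after applying an element of $G$. So $\log f$ varies by $o(N)$ on $\mathcal T$. Since $\int_{\mathcal T}f\gamma\to1$, we have $f\ge e^{-o(N)}$ there. The denominator $\int_{\mathcal T}f\Psi\gamma$ is thus at least $e^{-o(N)}$, and by (14) so is the numerator.

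With $\mathcal D$ built into the circuit, the weights can be computed from $O$ in polynomial time. For small $c$ this contradicts Theorem 2. The constants in that theorem depend only on the network and $\varepsilon$. ∎

### C.4 Proof of Part (a)

The proof of Lemma 3(i) applies to the original network if its denoisers are Lipschitz. Approximate them in $L^2$ by bounded, Lipschitz, piecewise linear functions, taking earlier approximations much finer than later ones. Keep the replacements of Appendix B that are prescribed by the exact denoisers. The limiting Gram matrices in (8) are then nonsingular, so each step is continuous in $L^2$. This gives the first claim. The second is Lemma 1.

For the third, use the algorithm with side information $t$, whose error is at most $\mathcal E_v^*+\varepsilon$. For typical $(x,W,Y)$, it succeeds with conditional probability at least $1/2$. If pure Gaussian noise replaces the side information, Cauchy–Schwarz shows that it succeeds with probability at least $e^{-t\|x\|^2}/4$. Make $e^{KtN}$ independent trials, with $t$ small. ∎

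### C.5 Proof of Part (c)

Fix a quiet channel and take $d=1$. The first group has $m$ rows and ports $X_1=\dots=X_r=\omega$ with standard Gaussian entries. The second has $\alpha m$ rows and ports $Z_1,\dots,Z_r$, and it emits the labels. The weights are i.i.d. $\mathcal N(0,1/m)$, and $\Delta_\ell=\sigma^2$.

Quietness makes $\Gamma_0$ a fixed point and makes the derivative (5) vanish at the second group. To first order, a perturbation at the $X$ ports affects only the $Z$ ports after one iteration, and disappears after two. So the fixed point is stable and $\mathcal E^*_{X_1}=1$.

For any $\zeta>0$, the event $|\|\omega\|-\sqrt m|\le\zeta$ has probability bounded below. Given such an $\omega$, the data have Kullback–Leibler divergence at most $\alpha r\zeta^2/(2\sigma^2)$ from the index model with $\theta=\omega/\|\omega\|$. Take $\zeta$ small. An algorithm violating H($r$) then gives a list $\{\pm\varepsilon\sqrt m\,\hat\theta\}$ that reaches error $1-\varepsilon^2/2$ with probability bounded below. This contradicts (b). ∎

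## Appendix D: A General Reduction

Let $n$ rows be divided into a fixed number of classes, where each $n_j/N$ has a finite positive limit. A row of class $j$ carries a vector in $\mathbb R^{r_j}$ with $r_j\le r$. Write $z=(z_j)$ with $z_j\in\mathbb R^{n_j\times r_j}$. Let $T_j\subset\mathbb R^{n_j}$ have dimension $o(N)$, and define $\Pi$ and $G$ as in Appendix C.

**Assumption 1.** Row $i$ has a function $\psi_i$ in a fixed set $\Omega_{j(i)}$ that is compact in the supremum norm. For each $\psi\in\Omega_j$, the function $\psi\gamma$ is a probability density with mean zero and covariance $I$. Moreover,

$$\psi(z)=\mathbb E\,\psi'\big(\rho z+\sqrt{1-\rho^2}\,g\big),\qquad0\le\psi'\le M,$$

where $g$ is standard Gaussian and $\rho\in(0,1)$, $M>1$ are fixed. The empirical law of $(j(i),\psi_i)$ converges weakly to a law $\lambda$.

**Assumption 2.** The covariance $C$ is the identity on the range of $\Pi$ and satisfies $2\kappa I\preceq C\preceq\kappa^{-1}I$ for a fixed $\kappa>0$. Under $\gamma_C$, we have $\mathbb Ez_j^\top z_j=n_j(I+o(1))$.

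Put $\Psi=\prod_i\psi_i$. For a sequence $\epsilon_N\to0$, define

$$\mathcal T=\big\{z:\ \|z_j^\top z_j/n_j-I\|\le\epsilon_N\text{ for all }j,\ \ \|\Pi z\|^2\le\epsilon_NN\big\}.\tag{15}$$

**Theorem 2.** *Assume H($r$) and Assumptions 1 and 2. For every $\varepsilon>0$ there is $c>0$, depending only on $\varepsilon$ and the fixed quantities above, with the following property. Suppose an algorithm with time $2^{cN}$ maps $O\in G$ to a list of unit vectors. Let $s(O,z)$ be the probability that some member $w$ satisfies $w^\top z\ge\varepsilon\sqrt N$. Then*

$$\limsup_{N\to\infty}\frac1N\log\int_{G\times\mathcal T}s(O,z)\Psi(z)\gamma_C(O^\top z)\,dO\,dz<0 .$$

## Appendix E: Proof of Theorem 2

### E.1 From Samples to a Rotation

Attach an $r_{j(i)}\times m$ matrix $A_i$ to each row, and stack these matrices into $A$. The next lemma gives $O^\top A\theta$ the covariance $C$ without knowledge of $\theta$. Its bound is pointwise, so it survives multiplication by $\Psi$.

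**Lemma 6.** *There is $\delta>0$, depending only on $\kappa$, $r$ and the limits of $n_j/N$, with the following property. For $m=\lfloor\delta N\rfloor$, there is a randomized polynomial-time map $A\mapsto O\in G$ such that, for standard Gaussian $A$ and every unit $\theta$, the law of $(O,A\theta)$ dominates*

$$e^{-o(N)}\gamma_C(O^\top z)\,dO\,dz\quad\text{on }G\times\mathcal T .$$

*Proof.* The component $\Pi A$ is independent of the rest and already gives $\Pi z$ the right law. We may therefore project it out and assume $T_j=0$. For a matrix $B$ of the same shape as $A$, write $B_{[j]}$ for the $n_j\times r_jm$ matrix of its entries in class $j$.

*Construction.* Draw $B'$ with i.i.d. $\mathcal N(0,C-\kappa I)$ columns. Add i.i.d. $\mathcal N(0,\kappa)$ entries to obtain $B^\circ$. Let $\mathcal F_j$ be the column span of $B'_{[j]}$, and let $B^\parallel_{[j]}$ be the projection of $B^\circ_{[j]}$ onto $\mathcal F_j$. Put

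$$R_j=A_{[j]}^\top A_{[j]}-B_{[j]}^{\parallel\top}B^\parallel_{[j]} .$$

If some $R_j$ is not positive definite, output the identity. Otherwise let $B_{[j]}$ be $B^\parallel_{[j]}$ plus a uniformly oriented matrix in $\mathcal F_j^\perp$ with Gram matrix $R_j$. Then $B_{[j]}$ and $A_{[j]}$ have the same Gram matrix. Output a uniform $O\in G$ subject to $OB=A$. These steps use only Cholesky factorization and Gram–Schmidt orthogonalization.

The matrix $B$ depends on $A$ only through its Gram matrices. Hence, when the construction succeeds, $O$ is uniform and independent of $B$, and $A\theta=OB\theta$. It remains to show that $B\theta$ has density at least $e^{-o(N)}\gamma_C$ on $\mathcal T$. By rotational invariance we may take $\theta=e_1$.

*Density comparison.* For a constant $c_1>0$ chosen below, consider the events

$$E_1=\{\|B^\parallel_{[j]}\|^2\le(1-2c_1)n_j\ \ \forall j\},\qquad E_2=\{A_{[j]}^\top A_{[j]}\succeq(1-c_1)n_jI\ \ \forall j\}.$$

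The construction succeeds on their intersection. Condition on $(B',B^\parallel)$. The vectors $B\theta$ and $B^\circ\theta$ have the same components in $\mathcal F_j$, and both have rotationally invariant components in $\mathcal F_j^\perp$. The ratio of their densities is therefore the ratio of the densities of the $r_j\times r_j$ Gram matrices of these components.

For $B^\circ\theta$, these are scaled Wishart densities, which are at most one for large $N$. For $B\theta$, the full Gram matrices equal those of $A\theta$. They are Wishart with $n_j$ degrees of freedom, independent of the conditioning, and have density at least $e^{-o(N)}$ at $n_j(I+o(1))$. Given such values, $E_2$ has probability at least $1/2$ if $\delta$ is small. So at $x\in\mathcal T$ the density of $B\theta$ is at least

$$e^{-o(N)}\,\gamma_C(x)\,\mathbb P(E_1\mid B^\circ\theta=x).$$

*The event $E_1$.* Given $B^\circ\theta=x$, the other columns of $B^\circ$ are still i.i.d. $\mathcal N(0,C)$. By Assumption 2, Gaussian concentration and a net of the sphere in $\mathbb R^{r_jm}$, with probability tending to one,

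$$\|B_{[j]}^{\circ\top}B^\circ_{[j]}/n_j-I\|\le K\sqrt\delta .\tag{16}$$

Given $B^\circ$, the columns of $B'$ have covariance $\kappa(I-\kappa C^{-1})\succeq\kappa I/2$. Thus $B'=B''+\sqrt{\kappa/2}\,\Xi$, where $\Xi$ is standard Gaussian and independent of $(B^\circ,B'')$. The same net bound gives $\|B'_{[j]}\|\le K\sqrt{n_j}$.

Project off the column spans of $B^\circ_{[j]}$ and $B''_{[j]}$, which have total dimension at most $2rm$. For small $\delta$, the least singular value of the projected $\Xi_{[j]}$ is at least $\sqrt{n_j/2}$ with high probability. Consequently, for all vectors $p,q$,

$$n_j^{-1/2}\|B^\circ_{[j]}p-B'_{[j]}q\|\ge\max\big\{\tfrac12\sqrt\kappa\,\|q\|,\ \tfrac12\|p\|-K\|q\|\big\}\ge2\sqrt{c_1}\,\|p\|,$$

for some $c_1>0$ independent of $\delta$. This bounds the distance of $B^\circ_{[j]}p$ from $\mathcal F_j$. Together with (16), it gives $\|B^\parallel_{[j]}\|^2\le(1+K\sqrt\delta-4c_1)n_j$. Hence $E_1$ has conditional probability tending to one when $\delta$ is small. ∎

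### E.2 Solving the Index Model

Suppose the integral in Theorem 2 is at least $e^{-o(N)}$ along a subsequence. The *basic procedure* maps $A$ to $O$ by Lemma 6, runs the algorithm, and returns $A^\top w/\|A^\top w\|$ for each output $w$.

Let $A$ have density $\Psi(A\theta)$ relative to the Gaussian law. By Lemma 6, some output satisfies $w^\top A\theta\ge\varepsilon\sqrt N$ with probability at least $e^{-o(N)}$. Since $\Psi\le M^n$, we have $\|A\|\le K\sqrt N$ except with probability $e^{-N}$. So with probability at least $e^{-o(N)}$, the procedure returns a vector whose correlation with $\theta$ is at least $\varepsilon_1=\varepsilon/K$. Let $f(A)$ be the conditional probability of this event.

*The channel.* Regard each $\psi$ as a function of the first $r_j$ coordinates of $\mathbb R^r$. Given $z$, draw $(j,\psi)\sim\lambda$. Output this pair with probability $\psi'(\rho z+\sqrt{1-\rho^2}\,g)/M$, and otherwise output a blank. Given the pair, $z$ has density $\psi\gamma$. Since $z$ is marginally Gaussian, its first two moments are also Gaussian given the blank. The channel is therefore quiet.

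Choose nested finite partitions of the label space that separate the classes, with $\lambda$-null boundaries and diameters tending to zero. Encode labels as real numbers so that the cells of each partition lie in disjoint intervals.

*Matching samples to rows.* Let $\nu>0$ be small, and take a partition of diameter at most $\nu^2$. Among $2Mn$ samples, with high probability, there are enough to give each row a sample from its own cell. The only exceptions are $o(N)$ rows in null cells, which receive fresh Gaussians. Replace each assigned sample by a fresh Gaussian with probability $\nu^2/(1+\nu^2)$.

A matched row now has relative density

$$\frac{\bar\psi+\nu^2}{1+\nu^2}\ge\frac{\psi_i}{1+\nu^2},$$

where $\bar\psi$ is the average over its cell. The resulting product law $\mu=\bigotimes_i\mu_i$ thus satisfies $\mathbb E_\mu f\ge e^{-2\nu^2n}$ for large $N$. Each $\mu_i$ has relative density at most $M$.

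*Amplification.* Let $\mathsf T$ resample each row from $\mu_i$ independently with probability $p$. Reverse hypercontractivity [29] states that $\exp\mathbb E_\mu\log\mathsf Tf\ge(\mathbb E_\mu f^p)^{1/p}$ for $f\ge0$. Take $p=\nu/M$. Since $f\le1$, we get $\mathbb E_\mu[-\log\mathsf Tf]\le2M\nu n$. By Markov's inequality, $\mathsf Tf(A)\ge e^{-20M\nu n}$ with probability at least $0.9$.

We cannot sample from $\mu_i$ without further data. Instead, resample each row from the Gaussian law with probability $\nu$. This kernel dominates $(1-\nu)^n\mathsf T$. Run the basic procedure on $e^{30M\nu n}$ independent resamplings of the same $A$. With probability at least $0.8$, the combined list contains a vector of correlation at least $\varepsilon_1$. For small $\nu$ and $c$, the list has at most $e^n$ members.

*Selection.* Suppose $\bar\psi\equiv1$ for every non-null cell of every partition. Then the list is independent of $\theta$. For small $\nu$ and $c$, this contradicts the bound $e^{-m\varepsilon_1^2/2}$ on the measure of a spherical cap.

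Otherwise, fix a cell and a Hermite polynomial $\mathrm{He}$ of degree $q\ge1$ with $\ell_0=\mathbb E[\mathbf 1_{\rm cell}\mathrm{He}(z)]\ne0$. For a fresh sample $A_0$ and any unit vector $\hat\theta$,

$$\mathbb E[\mathbf 1_{\rm cell}\,\mathrm{He}(A_0\hat\theta)]=\ell_0(\hat\theta^\top\theta)^q .$$

With $Kn$ fresh samples, medians of means estimate this quantity within $|\ell_0|\varepsilon_1^q/4$ for all candidates simultaneously, with high probability. The candidate with the largest absolute estimate then has $|\hat\theta^\top\theta|\ge\varepsilon_1/2$.

The channel, $\delta$, $\varepsilon_1$ and the number of samples per dimension do not depend on $\nu$ or $c$. The total time is $2^{(K\nu+c)N}\operatorname{poly}(N)$. Taking $\nu$ and $c$ small contradicts H($r$). ∎

## Appendix F: Evidence for the Hypothesis

This appendix is not used in the proofs. It extends the low-degree calculation of [19] to every $r$.

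Let $\mathcal L$ be the likelihood ratio of $n=\alpha m$ samples against the law in which the labels are independent of the inputs. Let $\mathcal L_{\le k}$ be its projection onto polynomials of degree at most $k$ in the inputs. The Hermite expansion gives

$$\|\mathcal L_{\le k}\|^2=\sum_{q\le k}\mathbb E(\theta^\top\theta')^q\,[s^q]\Big(1+\sum_{p\ge3}\lambda_ps^p\Big)^n,$$

where $\theta'$ is an independent copy of $\theta$. Here $\lambda_p$ sums $\mathbb E(\mathbb E[\mathrm{He}(z)\mid\text{label}])^2$ over the normalized Hermite polynomials of degree $p$, so $0\le\lambda_p\le(p+1)^r$.

For $q\le n/8$, evaluating the series at $s=(q/n)^{1/3}$ bounds the coefficient of $s^q$ by $e^{Kq}(n/q)^{q/3}$. Also $\mathbb E(\theta^\top\theta')^q\le(q/m)^{q/2}$. The term of degree $q\ge3$ is therefore at most $(e^K\alpha^{1/3}(q/m)^{1/6})^q$. Hence $\|\mathcal L_{\le cm}\|^2=1+o(1)$ for some $c>0$.

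## References

[1] P. Pandit, M. Sahraee-Ardakan, S. Rangan, P. Schniter and A. K. Fletcher, "Inference in multi-layer networks with matrix-valued unknowns," arXiv:2001.09396.

[2] D. Donoho, A. Maleki and A. Montanari, "Message-passing algorithms for compressed sensing," *PNAS*, 2009.

[3] M. Bayati and A. Montanari, "The dynamics of message passing on dense graphs, with applications to compressed sensing," *IEEE Trans. Inf. Theory*, 2011.

[4] S. Rangan, P. Schniter and A. K. Fletcher, "Vector approximate message passing," *IEEE Trans. Inf. Theory*, 2019.

[5] J. Ma and L. Ping, "Orthogonal AMP," *IEEE Access*, 2017.

[6] A. Manoel, F. Krzakala, M. Mézard and L. Zdeborová, "Multi-layer generalized linear estimation," arXiv:1701.06981.

[7] A. K. Fletcher, S. Rangan and P. Schniter, "Inference in deep networks in high dimensions," *ISIT*, 2018.

[8] J. Barbier, F. Krzakala, N. Macris, L. Miolane and L. Zdeborová, "Optimal errors and phase transitions in high-dimensional generalized linear models," arXiv:1708.03395.

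[9] B. Aubin et al., "The committee machine: Computational to statistical gaps in learning a two-layers neural network," *NeurIPS*, 2018.

[10] Y. Zhang, H. C. Ji, R. Venkataramanan and M. Mondelli, "Optimal estimation in orthogonally invariant generalized linear models: Spectral initialization and approximate message passing," arXiv:2602.09240.

[11] M. Celentano, A. Montanari and Y. Wu, "The estimation error of general first order methods," *COLT*, 2020.

[12] A. Montanari and A. S. Wein, "Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation," arXiv:2212.06996.

[13] Z. Li, "Almost sharp equivalence between approximate message passing and low-degree polynomials," arXiv:2609.06988.

[14] D. Fu, C. Jones, Y. Sohn and A. S. Wein, "Degree-$o(n)$ optimality of approximate message passing," arXiv:2611.35830.

[15] Z. Li, "Algorithmic contiguity from low-degree heuristic II: Predicting detection-recovery gaps," arXiv:2604.17410.

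[16] Q. Berthet and P. Rigollet, "Complexity theoretic lower bounds for sparse principal component detection," *COLT*, 2013.

[17] M. Brennan, G. Bresler and W. Huleihel, "Reducibility and computational lower bounds for problems with planted sparse structure," arXiv:1806.07508.

[18] A. S. Wein, "Computational complexity of statistics: New insights from low-degree polynomials," arXiv:2506.10748.

[19] A. Damian, L. Pillaud-Vivien, J. D. Lee and J. Bruna, "Computational-statistical gaps in Gaussian single-index models," arXiv:2403.05529.

[20] I. Diakonikolas, D. Kane and A. Stewart, "Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures," *FOCS*, 2017.

[21] M. Opper and O. Winther, "Expectation consistent approximate inference," *JMLR*, 2005.

[22] A. S. Bandeira, D. Kunisky and A. S. Wein, "Computational hardness of certifying bounds on constrained PCA problems," *ITCS*, 2020.

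[23] E. Troiani et al., "Fundamental computational limits of weak learnability in high-dimensional multi-index models," arXiv:2405.15480.

[24] M. J. Song, I. Zadik and J. Bruna, "On the cryptographic hardness of learning single periodic neurons," *NeurIPS*, 2021.

[25] M. Payaró and D. Palomar, "Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels," *IEEE Trans. Inf. Theory*, 2009.

[26] K. Takeuchi, "On the convergence of orthogonal/vector AMP: Long-memory message-passing strategy," *IEEE Trans. Inf. Theory*, 2022.

[27] F. Benaych-Georges, "Rectangular random matrices, related convolution," *Probab. Theory Relat. Fields*, 2009.

[28] É. Ricard and Q. Xu, "Khintchine type inequalities for reduced free products and applications," *J. Reine Angew. Math.*, 2006.

[29] E. Mossel, K. Oleszkiewicz and A. Sen, "On reverse hypercontractivity," *Geom. Funct. Anal.*, 2013.
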